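\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Goff}{G_{\mathrm{off}}}
\newcommand{\Mb}{M_{\mathrm{bias}}}
\newcommand{\calign}{c_{\mathrm{align}}}
\newcommand{\Reg}{\mathfrak{R}_T}
\newcommand{\eps}{\varepsilon}
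\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Minimax Offline-to-Online Learning in Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit learner often starts from a log of data whose reward parameter differs from the one it will face.
For linear contextual bandits, Han, Lin, Ding and Zhang (2026) confine this difference to a known ellipsoid and bound the regret by the smaller of an online rate and a pooled rate.
Their lower bound covers diagonal instances only.
We determine the minimax regret for every offline design and every ellipsoid.
With $K$ actions per round and oblivious contexts, it lies between $c\sqrt{T\cD_*}$ and $C\sqrt{T\cD_*\log K}$, where $c,C$ are universal and $\cD_*$ is an explicit function of the eigenvalues of the offline Gram matrix and of the bias matrix.
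For bounded $K$ this fixes the rate up to constants, including all logarithms of the horizon and the dimension.
The upper bound also holds with high probability, and it improves the earlier guarantees by as much as $\sqrt d$.
The formula shows that the alignment of the two matrices has essentially no effect on worst-case regret, and that the cost of bias can grow polynomially with $K$.
Without offline data, our bounds give the exact order $\sqrt{dT\log T\,\min\{\log K,d\}}$ for $T\ge d^3$, which removes the iterated logarithms left by Li, Wang and Zhou (2019).
\end{abstract}

\section{Introduction}
\label{sec:intro}

Logged data can spare a bandit algorithm much of its exploration. Two things limit the saving: the log may say little about some feature directions, and the reward parameter may have moved since the log was recorded. \citet{han2026} describe the first limit by the offline Gram matrix $\Goff$. They describe the second by a \emph{directional bias certificate} $\|\theta_*-\theta^\dagger\|_{\Mb}\le\rho$, which relates the online parameter $\theta_*$ to the offline parameter $\theta^\dagger$.

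Their main theorem bounds the regret of the algorithm Ellipsoidal-MINUCB by the smaller of two terms. One ignores the log and has order $\sqrt{dT}$ up to logarithms. The other gives the log full weight. In its deterministic form it carries a confidence radius of order at least $\sqrt d$, together with a penalty set by the single worst direction of bias. The recent bounds of \citet{zhou2026} for a Euclidean certificate have the same two features. As a result, one unreliable direction can cancel the guaranteed gain in all the others. Even an unbiased log that estimates every mean reward to accuracy $T^{-1/2}$ leaves these bounds at $\sqrt{dT}$ or above. This leads us to ask:
\begin{center}
\parbox{0.9\linewidth}{\centering\emph{For a given offline design and a given bias certificate, what is the smallest regret that any policy can guarantee?}}
\end{center}

Our answer has four parts.

\paragraph{Residual dimension:} We define a number $\cD_*$ by a closed formula in the two spectra (Definition~\ref{def:dim}). The minimax regret is $\sqrt{T\cD_*}$ up to a factor $O(\sqrt{\log K})$ that depends on nothing else (Corollary~\ref{cor:minimax}).

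\paragraph{Algorithm design:} The upper bound is attained by \emph{Tempered-SupLin}, a layered elimination method. It discounts the log direction by direction, gives each layer its own share of the log, and corrects bias by occasional random plays. Its guarantee (Theorem~\ref{thm:main}) implies the deterministic bounds of \citet{han2026} up to a constant and is often polynomially smaller. A switching rule retains their trajectory-dependent bound as well.

\paragraph{A lower bound for every geometry:} Theorem~\ref{thm:lower} applies to all $\Goff$ and $\Mb$, commuting or not, and to all $d,K\ge2$ and $T\ge1$. For worst-case contexts, it supplies the non-diagonal lower bound that \citet{han2026} list as an open direction.

\paragraph{Misspecified certificates:} If the true bias exceeds the stated radius by a factor $\chi$, the regret bound grows by a factor $O(\chi\log^{3/2}(e\chi))$ (Theorem~\ref{thm:robust}).

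\section{Problem Setup}
\label{sec:setup}

This section gives the model, defines the residual dimension, and records a way of dividing the log that Section~\ref{sec:algorithm} needs. Throughout, $d,K\ge2$, $T\ge1$, $0<S\le1$, and $\log_+x:=\log\max\{1,x\}$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. A random variable $X$ is $1$-sub-Gaussian if $\E e^{sX}\le e^{s^2/2}$ for all real $s$.

\begin{assumption}[Linear rewards and oblivious contexts]
\label{asm:linear}
The vectors $x_{t,a}\in\R^d$, $t\in[T]$, $a\in[K]$, have norm at most $1$. They are fixed before any data are drawn and may depend on the unknown parameters. In round $t$ the learner sees $\{x_{t,a}\}_{a\in[K]}$, picks $a_t$, and receives $r_t=x_{t,a_t}^\top\theta_*+\eta_{t,a_t}$, where $\|\theta_*\|_2\le S$.
\end{assumption}

\begin{assumption}[Online noise]
\label{asm:noise}
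The variables $\eta_{t,a}$ are $1$-sub-Gaussian, mutually independent, and independent of the offline data.
\end{assumption}

\begin{assumption}[Offline data]
\label{asm:offline}
The learner is given $\{(z_i,y_i)\}_{i=1}^{n_{\mathrm{off}}}$ with $y_i=z_i^\top\theta^\dagger+\xi_i$. The $z_i$ are deterministic with $\|z_i\|_2\le1$, the $\xi_i$ are independent and $1$-sub-Gaussian, and $\|\theta^\dagger\|_2\le S$.
\end{assumption}

Following \citet{han2026}, a known pair $(\Mb,\rho)$ with $\Mb\succ0$ and $\rho\ge0$ is a \emph{valid certificate} if $\|\theta_*-\theta^\dagger\|_{\Mb}\le\rho$. Write $x_t:=x_{t,a_t}$ and
\[
R_T:=\sum_{t=1}^T\Bigl(\max_{a}x_{t,a}^\top\theta_*-x_t^\top\theta_*\Bigr),
\qquad
\Goff:=I+\sum_{i=1}^{n_{\mathrm{off}}}z_iz_i^\top .
\]
Fix $T,K,S$, the covariates $z_i$ and the certificate, all known to the learner. The \emph{minimax regret} is $\Reg:=\inf_\pi\sup\E[R_T]$. Here all noise is standard Gaussian, and the supremum runs over all contexts and parameters allowed by the assumptions and the certificate.

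\begin{remark}[Relation to the model of Han et al.]
\label{rem:model}
Oblivious contexts are the standing hypothesis behind the SupLinUCB rate that \citet{han2026} invoke. The hypothesis cannot be dropped, since adaptive contexts force regret $\Omega(K^{1/4}\sqrt{dT})$ when $K\le d$ and $T\ge d^2$ \citep{jin2026}.

\citet{han2026} allow martingale noise but require $r_t\in[0,1]$. Our upper bounds cover that case. As in \citet{agrawal2012}, pass the algorithm a Bernoulli$(r_t)$ variable in place of $r_t$. Given the past, this variable is Bernoulli with mean $x_t^\top\theta_*$, so the interaction has the same law as one that satisfies Assumption~\ref{asm:noise}.

For a general noise level $\sigma$ and norm bound $S$, divide rewards, parameters and $\rho$ by $\max\{\sigma,S\}$. The upper bounds then apply. The lower bounds concern the case $S\le\sigma$.
\end{remark}

\begin{definition}[Residual dimension]
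\label{def:dim}
Let $g_1\le\dots\le g_d$ be the eigenvalues of $\Goff$, and let $\mu_1\le\dots\le\mu_d$ be those of $\Mb$. For $\iota\ge1$ and $j,k\in[d]$, put
\[
\kappa_k:=\frac1\iota\min\Bigl\{1,\frac Kk\Bigr\},
\qquad
u_{j,k}(K,\iota):=\min\Bigl\{\frac1{g_j}+\frac{\kappa_k\rho^2}{\mu_j},\ \kappa_kS^2\Bigr\},
\]
\[
\cD(K,\iota):=\max_{k\in[d]}\ \sum_{j=1}^k\log\Bigl(1+\frac Tk\,u_{j,k}(K,\iota)\Bigr).
\]
The \emph{residual dimension} is $\cD_*:=\cD(K,1)$.
\end{definition}

The numbers $u_{j,k}$ lie in $(0,1]$ and are nonincreasing in $j$ and in $\iota$. Hence
\begin{equation}
\label{eq:trivial}
0<\cD(K,\iota)\le\cD_*\le d\log(1+T/d).
\end{equation}

\begin{remark}
Think of an adversary that spreads the horizon over $k$ directions. Then $u_{j,k}$ is the squared uncertainty that it can maintain in the $j$-th of them. Offline noise is present in all directions at once and contributes $1/g_j$ in full. The bias and norm budgets must be shared between directions. A round with $K$ actions can hide one perturbed direction among about $K$, so about $k/K$ perturbations are needed. This explains the factor $\min\{1,K/k\}$.
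\end{remark}

A layered algorithm needs the noise in each layer to be independent of the points that the layer samples. A log shared by all layers would violate this, so we divide it. Call disjoint sets $J_0,J_1,\ldots\subset[n_{\mathrm{off}}]$, chosen without looking at the $y_i$, a \emph{$\gamma$-balanced split} if $\gamma\ge1$ and
\[
G_\ell:=I+\sum_{i\in J_\ell}z_iz_i^\top\ \succeq\ \frac{4^{-\ell}}{\gamma}\,\Goff
\qquad\text{for all }\ell\ge0 .
\]

\begin{proposition}[Balanced splits]
\label{prop:split}
Every offline design has a $300$-balanced split. A split with $\gamma=4\lceil8\log(4d)\rceil$ can be found in expected polynomial time.
\end{proposition}

The first claim rests on the theorem of \citet{mss2015}, and we know how to find that split only by exhaustive search. The rest of the algorithm runs in polynomial time. With no offline data, $\gamma=1$.

\section{Tempered-SupLin}
\label{sec:algorithm}

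Fix $\delta\in(0,1]$ and a $\gamma$-balanced split. Set
\begin{equation}
\label{eq:params}
\begin{gathered}
\bar K:=\min\{K,5^d\},\qquad \iota:=\log(2\bar K/\delta),\qquad \cD:=\cD(K,\iota),\qquad k_*:=\min\{d,\lceil\cD\rceil\},\\
\kappa:=\kappa_{k_*},\qquad \eps:=4\sqrt{\gamma\cD/T},\qquad \alpha:=\sqrt{2\iota}.
\end{gathered}
\end{equation}
The target regret is $O(\alpha\eps T)$. If $\alpha\eps>1$, every policy meets this target and the algorithm plays arbitrarily. Otherwise let $L:=\lfloor\log_2(1/(\alpha\eps))\rfloor$. The layers are visited in the order $L,L-1,\dots,0$, from coarse to fine. For $\ell\ge0$ put
\begin{equation}
\label{eq:layers}
w_\ell:=2^\ell\eps,\qquad \alpha_\ell:=\alpha\sqrt{1+\ell},\qquad c_\ell:=4\alpha_\ell w_\ell,\qquad
p_\ell:=\tfrac12\,4^{-\ell}\,\mathbf 1\{k_*>K\}.
\end{equation}

\paragraph{Tempered offline estimate.}
With $\nu_\ell:=4^\ell\kappa$ and $\lambda_\ell:=1/(\nu_\ell S^2)$, define
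\begin{equation}
\label{eq:prior}
\begin{gathered}
\Sigma_\ell:=(G_\ell+\lambda_\ell I)^{-1},\qquad
B_\ell:=\nu_\ell\,\rho^2S^2\,(S^2\Mb+\rho^2I)^{-1},\\
H_\ell:=(\Sigma_\ell+B_\ell)^{-1},\qquad
\hat\theta^{\mathrm{off}}_\ell:=\Sigma_\ell\sum_{i\in J_\ell}z_iy_i .
\end{gathered}
\end{equation}
The matrix $H_\ell$ is the weight given to the offline estimate. It is large only in directions that are both well covered and tightly certified, or in which the norm bound already suffices.

\paragraph{Layerwise estimator.}
Let $\cH_{t,\ell}$ be the set of rounds before $t$ that were stored in layer $\ell$. Define
\begin{equation}
\label{eq:estimator}
V_{t,\ell}:=H_\ell+\sum_{s\in\cH_{t,\ell}}x_sx_s^\top,
\qquad
\hat\theta_{t,\ell}:=V_{t,\ell}^{-1}\Bigl(H_\ell\hat\theta^{\mathrm{off}}_\ell+\sum_{s\in\cH_{t,\ell}}x_sr_s\Bigr).
\end{equation}

\paragraph{Probes.}
When $k_*>K$, the weight $H_\ell$ is larger than a valid confidence interval would permit, and the bias of $\hat\theta_{t,\ell}$ may exceed $c_\ell$ in some rounds. Layer $\ell$ therefore plays a uniformly random surviving action with probability $p_\ell$. We call such a round a \emph{probe}.

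\begin{algorithm}[t]
\caption{Tempered-SupLin}
\label{alg:main}
\begin{algorithmic}[1]
\Require Offline data, a $\gamma$-balanced split, $(\Mb,\rho)$, $S$, $T$, $\delta$
\State Compute \eqref{eq:params}--\eqref{eq:prior}; all layers start empty
\For{$t=1,\dots,T$}
  \State Observe the actions and set $\cA_{t,L}\gets[K]$
  \For{$\ell=L,L-1,\dots,0$}
    \If{some $a\in\cA_{t,\ell}$ has $\|x_{t,a}\|_{V_{t,\ell}^{-1}}>w_\ell$} \Comment{wide round}
      \State Play the first such $a$, store $t$ in layer $\ell$, set $\ell_t\gets\ell$, and end the round
    \ElsIf{a fresh coin with success probability $p_\ell$ succeeds} \Comment{probe}
      \State Play a uniform $a\in\cA_{t,\ell}$, store $t$ in layer $\ell$, set $\ell_t\gets\ell$, and end the round
    \Else
      \State $\cA_{t,\ell-1}\gets\{a\in\cA_{t,\ell}:\ x_{t,a}^\top\hat\theta_{t,\ell}\ge\max_{a'\in\cA_{t,\ell}}x_{t,a'}^\top\hat\theta_{t,\ell}-2c_\ell\}$
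    \EndIf
  \EndFor
  \State If the round has not ended, play any $a\in\cA_{t,-1}$, store nothing, and set $\ell_t\gets-1$
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis of Algorithm~\ref{alg:main} treats noise and bias differently. A layer decides which rounds to store without reading its own rewards or its own share of the log. Its noise therefore obeys a fixed-design tail bound, with no factor $\sqrt d$. Bias is controlled only in total. Whenever some surviving action has a large bias, a probe selects it with probability at least $p_\ell/K$, and doing so lowers a bounded potential.

\section{Main Results}
\label{sec:theory}

We state the upper bound first, compare it with the earlier guarantee, and then give the lower bound.

\begin{theorem}[Regret guarantee]
\label{thm:main}
Let Assumptions~\ref{asm:linear}--\ref{asm:offline} hold and let the certificate be valid. Run Tempered-SupLin with $\delta\in(0,1]$ and a $\gamma$-balanced split. Put $\iota=\log(2\min\{K,5^d\}/\delta)$ and
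\[
U_\delta:=C\sqrt{\gamma\,T\,\iota\,\cD(K,\iota)}\ \le\ C\sqrt{\gamma\,T\,\iota\,\cD_*},
\]
where $C$ is a sufficiently large universal constant. Then $\E[R_T]\le U_\delta$, and $R_T\le U_\delta$ with probability at least $1-4\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. In the rest of this section $\gamma=300$.

Theorems~1 and~2 of \citet{han2026} state that, with probability at least $1-T^{-2}$, Ellipsoidal-MINUCB satisfies
\begin{align}
R_T&\le\min\Bigl\{C_{\mathrm{SL}}\sqrt{TdL_T^3},\ \cP_T\Bigr\},\label{eq:old1}\\
\cP_T&\le8\bigl(\Gamma_{\mathrm{spec}}+\rho\sqrt{\calign}\bigr)\sqrt{2TL_{\max}\Phi(T/L_{\max})}.\label{eq:old2}
\end{align}
Here $\cP_T$ is their trajectory-dependent pooled term, $L_T$ is of order at least $\log(KT)$, $L_{\max}=\lceil\log_2T\rceil+1$, and
\[
\Phi(B):=\max_{a_j\ge0,\ \sum_ja_j\le B}\ \sum_{j=1}^d\log\Bigl(1+\frac{a_j}{g_j}\Bigr),
\qquad
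\calign:=\lambda_{\max}\bigl(\Goff^{1/2}\Mb^{-1}\Goff^{1/2}\bigr).
\]
At unit noise level their radius obeys
\begin{equation}
\label{eq:radius}
\Gamma_{\mathrm{spec}}^2\ \ge\ \log\det\Goff+\Phi(T)+4\log T\ \ge\ d\log(1+T/d)+4\log T,
\end{equation}
where the second inequality follows by taking $a_j=T/d$.

\begin{corollary}[Spectral form]
\label{cor:spectral}
We have
\[
U_\delta\le C\min\Bigl\{\sqrt{\iota\,dT\log(1+T/d)},\ \bigl(\sqrt\iota+\rho\sqrt{\calign}\bigr)\sqrt{T\,\Phi(T)}\Bigr\}.
\]
\end{corollary}

\begin{remark}
Take $\delta=T^{-2}/4$ and $T\ge d$. The first term saves a factor $\sqrt{L_T}$ over the online term of \eqref{eq:old1}. The second is at most a constant times \eqref{eq:old2}, because $\iota\le C\,\Gamma_{\mathrm{spec}}^2$ by \eqref{eq:radius} and $\Phi(T)\le L_{\max}\Phi(T/L_{\max})$ by concavity. It replaces a radius of order at least $\sqrt d$ by one of order at most $\sqrt{\log(KT)}$. The corollary is itself lossy, since Theorem~\ref{thm:main} does not involve $\calign$.

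We compare with the online term of \eqref{eq:old1} as stated and do not rely on it. It is quoted from \citet{chu2011}, whose count of rounds uses a dimension-free radius, whereas the online radius of Ellipsoidal-MINUCB can be of order $\sqrt{d\log T}$.
\end{remark}

The trajectory-dependent term can be retained too, so that \eqref{eq:old1} is matched up to a constant on every instance.

\begin{corollary}[Retaining the pooled term]
\label{cor:path}
Suppose in addition that rewards lie in $[0,1]$. There is a policy that, with probability at least $1-2T^{-2}$, satisfies
\[
R_T\le\min\Bigl\{C\sqrt{T\cD_*\log(KT)},\ 2\cP_T\Bigr\}.
\]
The policy follows Ellipsoidal-MINUCB up to a switching time, and $\cP_T$ refers to the uninterrupted continuation of that run.
\end{corollary}

\begin{theorem}[Lower bound]
\label{thm:lower}
For every offline design and every pair $(\Mb,\rho)$:
\begin{enumerate}
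\item[(i)] $\Reg\ge\frac1{768}\sqrt{T\cD_*}$.
\item[(ii)] For all integers $h,k$ with $1\le h\le\min\{\log_2K,\,d-1\}$ and $h\le k\le d$,
\[
\Reg\ge\frac1{768}\Biggl(hT\sum_{j=h}^k\log\Bigl(1+\frac Tk\,u_{j,k}(2,1)\Bigr)\Biggr)^{1/2}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (i), together with Theorem~\ref{thm:main} at $\delta=1$, gives the following.

\begin{corollary}[Minimax regret]
\label{cor:minimax}
For every offline design and every pair $(\Mb,\rho)$,
\[
c\sqrt{T\cD_*}\ \le\ \Reg\ \le\ C\sqrt{T\cD_*\min\{\log K,d\}} .
\]
\end{corollary}

\begin{remark}[Coverage and bias decouple]
Let $\cD^{\mathrm{cov}}$ be $\cD_*$ with $\rho$ replaced by $0$. Let $\cD^{\mathrm{bias}}$ be $\cD_*$ with every $1/g_j$ replaced by $0$. Since $x\mapsto\log(1+a\min\{x,b\})$ is nondecreasing and subadditive for $a,b>0$,
\[
\max\{\cD^{\mathrm{cov}},\cD^{\mathrm{bias}}\}\le\cD_*\le\cD^{\mathrm{cov}}+\cD^{\mathrm{bias}} .
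\]
Moreover $\cD_*$ does not depend on eigenvectors. Rotating $\Mb$ can change $\calign$ by an arbitrarily large factor, yet it changes $\Reg$ by a factor of at most $C\sqrt{\log K}$. Alignment may still matter for a particular sequence of contexts.
\end{remark}

\section{Misspecified Bias Certificates}
\label{sec:robust}

What happens if the radius supplied to the algorithm is wrong? A radius that is too large by a factor $\chi\ge1$ multiplies $\cD(K,\iota)$ by at most $\chi^2$, and hence $U_\delta$ by at most $\chi$. A radius that is too small voids the guarantee \eqref{eq:old1}. Our analysis never requires the bias to stay inside a confidence interval, so it covers this case at nearly the same price.

\begin{theorem}[Regret with an undersized radius]
\label{thm:robust}
In Theorem~\ref{thm:main}, replace validity of the certificate by $\|\theta_*-\theta^\dagger\|_{\Mb}\le\chi\rho$, where $\chi\ge1$ is unknown to the learner. Then both conclusions hold with $\chi\log^{3/2}(e\chi)\,U_\delta$ in place of $U_\delta$.
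\end{theorem}

\section{Examples}
\label{sec:examples}

We evaluate the bounds in four settings. In the first two, $S=1$ and $T\ge d$. The corollaries are proved in Appendix~\ref{app:examples}.

\paragraph{An unbiased log.}
Let $\rho=0$ and $\Goff=TI$. Then $\cD_*\le1$ and $\Reg\le C\sqrt{T\log K}$. The online term of \eqref{eq:old1} and the right side of \eqref{eq:old2} are both $\Omega(\sqrt{dT})$.

\paragraph{One unreliable direction.}
Let $\Goff=TI$, $\rho=1$ and $\Mb=\operatorname{diag}(1,T,\dots,T)$. Then $\calign=T$, so the right side of \eqref{eq:old2} is $\Omega(T)$ and only the online term remains. In contrast $u_{j,k}\le2/T$ for $j\ge2$. Thus $\cD_*\le2+\log(1+T)$ and $\Reg\le C\sqrt{T\log T\log K}$.

\paragraph{A Euclidean certificate.}
Suppose the log is large enough that only bias matters. For $K=d$, the lower bound of \citet{han2026} then has order $\min\{\rho T,\sqrt{dT}\}$. With fewer actions a third regime lies between these two.

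\begin{corollary}
\label{cor:euclid}
Let $\Mb=I$, $0<\rho\le S$, $g_1\ge d/\rho^2$ and $K\le d$. Then
\[
\sqrt{T\cD_*}\asymp
\begin{cases}
\rho T,&\rho^2T\le K,\\[2pt]
\rho^{1/2}K^{1/4}T^{3/4},&K\le\rho^2T\le d^2/K,\\[2pt]
\sqrt{dT\log(1+K\rho^2T/d^2)},&\rho^2T\ge d^2/K.
\end{cases}
\]
\end{corollary}

At $\rho=\sqrt{d/T}$, for instance, the rate is $(Kd)^{1/4}\sqrt T$, while $\min\{\rho T,\sqrt{dT}\}=\sqrt{dT}$.

\paragraph{No offline data.}
The results also sharpen what is known for the classical problem.

\begin{corollary}
\label{cor:classical}
Let $n_{\mathrm{off}}=0$ and $S=1$. If $T\ge d^3$, then
\[
\Reg\asymp\sqrt{dT\log T\,\min\{\log K,d\}}.
\]
For all $d$ and $T$, we have $\Reg\le C(K\log K)^{1/4}T^{3/4}$. Tempered-SupLin attains both upper bounds in polynomial time.
\end{corollary}

In the first statement $\cD_*\asymp d\log T$, so the factor $\min\{\log K,d\}$ cannot be deleted from Corollary~\ref{cor:minimax}.

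\section{Related Work}
\label{sec:related}

Several papers measure how offline coverage lowers regret in linear bandits with a fixed action set \citep{vijayan2025,chandak2026a,chandak2026b}. For biased logs, \citet{cheung2024} treat multi-armed bandits. They introduce the rule that takes the smaller of two confidence bounds, and they show that some prior bound on the bias is needed to benefit safely from the log.

The closest works are those of \citet{han2026} and \citet{zhou2026}. The model, the certificate and the water-filling function $\Phi$ are taken from the former. They also use a parallel sum of matrices, like our $H_\ell$, in order to learn a certificate, a problem we do not consider. The latter treat a Euclidean certificate and a fixed, possibly infinite, action set, and they prove a spectral lower bound for that setting. Their upper bounds have a prefactor of order $\sqrt d+\rho\sqrt{g_d-1}$, which corresponds to that of \eqref{eq:old2} at $\Mb=I$. Both algorithms intersect an online confidence bound with a fully pooled one. Our lower bound chooses the contexts, so it does not replace lower bounds for a prescribed action set.

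Our techniques draw on the literature without offline data. Layers with independent samples are due to \citet{auer2002} and \citet{chu2011}, and \citet{valko2013} combine them with an effective dimension. \citet{li2019} vary the confidence level, sum layer sizes geometrically, and charge the expected excess of an error over its threshold. We use all three ideas. Their upper bound is $\sqrt{dT\log T\log K}\cdot\mathrm{poly}(\log\log(KT))$. They also obtain the factors $\log T$ and $\log K$ in a lower bound from contexts that proceed in stages and from products of small instances. Our construction combines that scheme with the sequence of independent $K$-armed problems behind the bound $\Omega(K^{1/4}T^{3/4})$ of \citet{abe1999}. Paying for random exploration with a squared-error potential goes back to the same paper, which obtains $O(K^{1/2}T^{3/4})$, and is developed by \citet{foster2020}. We apply it to the bias alone, so the noise incurs no power of $K$. For adaptive contexts, \citet{jin2026} obtains a factor $K^{1/4}$ by aggregating exponentially many corrections of a ridge estimate. Repeated halving by the theorem of \citet{mss2015} appears in \citet{nitzan2016}.

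\section{Conclusion}
\label{sec:conclusion}

Against worst-case oblivious contexts, the value of a biased log is determined by the spectra of $\Goff$ and $\Mb$ through the single number $\cD_*$. The characterization is exact up to constants for bounded $K$, and in general it leaves a factor $O(\sqrt{\log K})$. Closing that gap remains open. So do removing the factor $\sqrt{\log d}$ paid by the polynomial-time split and finding the corresponding rate for adaptive contexts. We have not optimized constants or tested the algorithm numerically.

\appendix

\section{Proof of Proposition~\ref{prop:split}}

We use two published results.
\begin{itemize}
\item \citet[Corollary~1.5, with two parts]{mss2015}. If $\sum_iv_iv_i^\top=I$ and $\|v_i\|_2^2\le a$ for all $i$, then the indices can be divided into two parts, on each of which $\sum v_iv_i^\top\preceq(1/\sqrt2+\sqrt a)^2I$.
\item The matrix Chernoff bound \citep{tropp2012}. If $X_i$ are independent $d\times d$ matrices with $0\preceq X_i\preceq aI$ and $\sum_i\E X_i=I$, then $\Prb(\lambda_{\min}(\sum_iX_i)\le1/2)\le d\,e^{-1/(8a)}$.
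\end{itemize}

\begin{proof}
For $J\subset[n_{\mathrm{off}}]$ write $W(J):=\sum_{i\in J}z_iz_i^\top$ and $Y(J):=W(J)+100I$. Consider the vectors $Y(J)^{-1/2}z_i$, $i\in J$, together with $100$ copies of $Y(J)^{-1/2}e$ for each standard basis vector $e$. Their outer products sum to $I$, and their squared norms are at most $1/100$. Since $(1/\sqrt2+1/10)^2<2/3$, there is a partition $J=J'\cup J''$ with $W(J'),W(J'')\preceq\frac23Y(J)$. Hence
\[
Y(J')=Y(J)-W(J'')\succeq\tfrac13Y(J),\qquad\text{and likewise}\quad Y(J'')\succeq\tfrac13Y(J).
\]
Start from $[n_{\mathrm{off}}]$, call one part $J_0$, divide the other part again, and continue. Then $Y(J_\ell)\succeq3^{-\ell-1}\Goff$, so $G_\ell\succeq Y(J_\ell)/100\succeq4^{-\ell}\Goff/300$.

For the second claim, assign each index independently to $J_\ell$ with probability $2^{-\ell-1}$. Let $m:=\lceil8\log(4d)\rceil$ and $Y_\ell:=2^{-\ell-1}(\Goff-I)+2^\ell mI$. The matrix $Y_\ell^{-1/2}(W(J_\ell)+2^\ell mI)Y_\ell^{-1/2}$ has mean $I$. Splitting $2^\ell mI$ into $2^\ell m$ copies of $I$ writes it as a sum of independent positive semidefinite terms of norm at most $1/(2^\ell m)$. Thus, outside an event of probability $\sum_\ell d(4d)^{-2^\ell}<1/2$, every $\ell$ satisfies
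\[
2^\ell m\,G_\ell\succeq W(J_\ell)+2^\ell mI\succeq\tfrac12Y_\ell\succeq2^{-\ell-2}\Goff .
\]
Such a split is $4m$-balanced. Only the layers with $4^\ell<g_d$ need to be checked, and we redraw until the check succeeds.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}[Log-determinant of a sum]
\label{lem:logdet}
For $p,a\ge0$ and $\tau>0$,
\begin{equation}
\label{eq:scalar}
\log(1+pa)\le\log_+(p/\tau)+\tau a .
\end{equation}
If $A,P_1,P_2\succeq0$ and the $j$-th largest eigenvalue of each $P_i$ is at most $q_j$, then
\[
\log\det\bigl(I+A^{1/2}(P_1+P_2)A^{1/2}\bigr)\le2\sum_{j=1}^d\log_+(q_j/\tau)+2\tau\tr A .
\]
\end{lemma}

\begin{proof}
The first claim follows from $1+pa\le\max\{1,p/\tau\}(1+\tau a)$. For $X,Y\succeq0$,
\[
\det(I+X+Y)=\det(I+X)\det\bigl(I+Y^{1/2}(I+X)^{-1}Y^{1/2}\bigr)\le\det(I+X)\det(I+Y).
\]
It therefore suffices to treat each $P_i$ separately. In an ordered eigenbasis of $P_i$, Hadamard's inequality gives
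\[
\det(I+A^{1/2}P_iA^{1/2})=\det(I+P_i^{1/2}AP_i^{1/2})\le\prod_j(1+q_jA_{jj}).
\]
Apply \eqref{eq:scalar} to each factor.
\end{proof}

\begin{lemma}[Bounded nonnegative increments]
\label{lem:conc}
Let $X_t\in[0,b]$ be adapted to a filtration $(\cF_t)$, where $b>0$, and let $m_t:=\E[X_t\mid\cF_{t-1}]$. For $\delta'\in(0,1]$, each of the following holds with probability at least $1-\delta'$:
\[
\sum_{t\le T}X_t\le2\sum_{t\le T}m_t+b\log\frac1{\delta'},
\qquad
\sum_{t\le T}m_t\le2\sum_{t\le T}X_t+2b\log\frac1{\delta'} .
\]
\end{lemma}

\begin{proof}
Rescale so that $b=1$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_t(X_t-2m_t)$ and $\exp\sum_t(m_t/2-X_t)$ have mean at most $1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Uncertainty above the target level]
\label{lem:level}
With the parameters \eqref{eq:params} and $u_j:=u_{j,k_*}(K,\iota)$,
\[
\sum_{j=1}^d\log_+\frac{Tu_j}{2\cD}\le\cD .
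\]
\end{lemma}

\begin{proof}
By definition, $\sum_{j\le k_*}\log(1+Tu_j/k_*)\le\cD$. If $k_*\ge\cD$, monotonicity of $u_j$ gives
\[
u_{k_*}\le\frac{k_*}T\bigl(e^{\cD/k_*}-1\bigr)\le\frac{2\cD}T,
\]
so all terms with $j\ge k_*$ vanish. This proves the lemma when $\cD\le1$, since then $k_*=1$.

Now let $\cD>1$. Either $k_*\ge\cD$ or $k_*=d$, so only indices $j\le k_*$ contribute. Since $k_*\le2\cD$, each of them contributes at most $\log(1+Tu_j/k_*)$.
\end{proof}

\section{Estimation and Elimination Lemmas}

In this appendix $\|\theta_*-\theta^\dagger\|_{\Mb}\le\chi\rho$ with $\chi\ge1$, and $\alpha\eps\le1$. Note that $\iota\ge\log(4/\delta)>1$, that $w_\ell\le1/\alpha\le1$ for $\ell\le L$, and that $\alpha w_{L+1}>1$.

Call a pair $(t,\ell)$ with $0\le\ell\le L$ \emph{narrow} if round $t$ reaches layer $\ell$ and $\|x_{t,a}\|_{V_{t,\ell}^{-1}}\le w_\ell$ for all $a\in\cA_{t,\ell}$. Define
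\[
Z_{t,\ell}:=H_\ell\Sigma_\ell\sum_{i\in J_\ell}z_i\xi_i+\sum_{s\in\cH_{t,\ell}}x_s\eta_{s,a_s},
\qquad
\beta_\ell:=(\theta^\dagger-\theta_*)-\lambda_\ell\Sigma_\ell\theta^\dagger .
\]
For a narrow pair, let
\[
\mathsf n_{t,\ell}:=\max_{a\in\cA_{t,\ell}}\bigl|x_{t,a}^\top V_{t,\ell}^{-1}Z_{t,\ell}\bigr|,
\qquad
\mathsf b_{t,\ell}:=\max_{a\in\cA_{t,\ell}}\bigl|x_{t,a}^\top V_{t,\ell}^{-1}H_\ell\beta_\ell\bigr| .
\]
For all other pairs set both to $0$. The \emph{excess error} is
\[
o_{t,\ell}:=(\mathsf n_{t,\ell}-2\alpha_\ell w_\ell)_++(\mathsf b_{t,\ell}-\alpha_\ell w_\ell)_+ .
\]
Since $V_{t,\ell}\succeq H_\ell$, the Cauchy--Schwarz inequality gives, for all vectors $x,v$,
\begin{equation}
\label{eq:cs}
|x^\top V_{t,\ell}^{-1}H_\ell v|\le\|x\|_{V_{t,\ell}^{-1}}\|v\|_{H_\ell}.
\end{equation}

\begin{lemma}[Error decomposition]
\label{lem:decomp}
We have $\|\beta_\ell\|_{H_\ell}^2\le\bar\phi_\ell:=6\chi^2/\nu_\ell$. If $(t,\ell)$ is narrow and $a\in\cA_{t,\ell}$, then
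\[
|x_{t,a}^\top(\hat\theta_{t,\ell}-\theta_*)|\le c_\ell+o_{t,\ell}.
\]
\end{lemma}

\begin{proof}
We drop the indices $t,\ell$. Since $\Sigma\preceq I/\lambda$, we have $\|\lambda\Sigma\theta^\dagger\|_{\Sigma^{-1}}^2\le\lambda S^2=1/\nu$. If $\rho>0$, then $B^{-1}=\nu^{-1}(\Mb/\rho^2+I/S^2)$, so $\|\theta^\dagger-\theta_*\|_{B^{-1}}^2\le(\chi^2+4)/\nu$. If $\rho=0$, then $\theta^\dagger=\theta_*$. In both cases every $x$ satisfies
\[
|x^\top\beta|\le\sqrt{\frac{x^\top\Sigma x}\nu}+\sqrt{\frac{(\chi^2+4)\,x^\top Bx}\nu}
\le\sqrt{\frac{\chi^2+5}\nu}\;\|x\|_{H^{-1}} .
\]
The first claim follows by duality.

Next, $\Sigma\sum_{i\in J}z_iz_i^\top=I-(1+\lambda)\Sigma$. Therefore $\hat\theta^{\mathrm{off}}-\theta_*=\Sigma\sum_{i\in J}z_i\xi_i+\beta-\Sigma\theta^\dagger$, and \eqref{eq:estimator} gives
\[
\hat\theta-\theta_*=V^{-1}Z+V^{-1}H\beta-V^{-1}H\Sigma\theta^\dagger .
\]
Because $H\preceq\Sigma^{-1}$ and $\Sigma\preceq I$, we have $\|\Sigma\theta^\dagger\|_H\le1$. By \eqref{eq:cs}, the error at a surviving action is at most $\mathsf n+\mathsf b+w_\ell\le4\alpha_\ell w_\ell+o$.
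\end{proof}

\begin{lemma}[Excess noise]
\label{lem:noise}
We have $\E\sum_{t=1}^T\sum_{\ell=0}^L(\mathsf n_{t,\ell}-2\alpha_\ell w_\ell)_+\le4\delta\eps T$.
\end{lemma}

\begin{proof}
Give each layer its own independent copy of the array $(\eta_{t,a})$, and let a round stored in layer $\ell$ draw its noise from the copy of layer $\ell$. This leaves the law of the process unchanged. Draw the internal randomness of the algorithm in advance.

Fix $\ell$. Let $\cG_\ell$ be generated by the internal randomness and, for all $\ell'>\ell$, by the noise array of layer $\ell'$ and the variables $(\xi_i)_{i\in J_{\ell'}}$. The contexts are deterministic. Each layer reads only its own data and the active set handed to it by the preceding layer. Its choice of whether and what to play uses no rewards or offline responses of its own. By induction on $t$, the following are therefore $\cG_\ell$-measurable: the entire state of the layers $\ell'>\ell$, the event that $(t,\ell)$ is narrow, the set $\cA_{t,\ell}$ on that event, and the rounds and actions stored in $\cH_{t,\ell}$. The noise array of layer $\ell$ and $(\xi_i)_{i\in J_\ell}$ are independent of $\cG_\ell$.

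Since $H_\ell\Sigma_\ell(G_\ell-I)\Sigma_\ell H_\ell\preceq H_\ell\Sigma_\ell H_\ell\preceq H_\ell$, the vector $\tilde Z:=V_{t,\ell}^{-1/2}Z_{t,\ell}$ satisfies
\[
\E\bigl[e^{y^\top\tilde Z}\bigm|\cG_\ell\bigr]\le e^{\|y\|_2^2/2}\qquad\text{for all }y\in\R^d .
\]
On a narrow pair, $\mathsf n_{t,\ell}$ is the maximum of $|y^\top\tilde Z|$ over at most $K$ vectors $y$ that are $\cG_\ell$-measurable and have norm at most $w_\ell$. Also $\mathsf n_{t,\ell}\le w_\ell\|\tilde Z\|_2\le2w_\ell\max_yy^\top\tilde Z$, where $y$ now runs over a $\frac12$-net of the unit sphere with at most $5^d$ points. A union bound over the smaller family gives $\Prb(\mathsf n_{t,\ell}>2w_\ell s)\le2\bar Ke^{-s^2/2}$ for $s>0$. Integrating over $s\ge\alpha_\ell\ge1$,
\[
\E(\mathsf n_{t,\ell}-2\alpha_\ell w_\ell)_+\le2w_\ell\cdot2\bar Ke^{-(1+\ell)\iota}\le2w_\ell\,\delta\,4^{-\ell}=2^{1-\ell}\delta\eps .
\]
Summing over $t$ and $\ell$ finishes the proof.
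\end{proof}

\begin{lemma}[Total squared bias]
\label{lem:bias}
For each $0\le\ell\le L$, the inequality
\[
\sum_{t=1}^T\mathsf b_{t,\ell}^2\le5\chi^2\alpha_\ell^2\eps^2T
\]
holds in expectation, and it holds with probability at least $1-4^{-\ell}\delta$.
\end{lemma}

\begin{proof}
\emph{Case 1: $k_*\le K$.} Here $\kappa=1/\iota$. By \eqref{eq:cs} and Lemma~\ref{lem:decomp}, every round satisfies $\mathsf b_{t,\ell}^2\le w_\ell^2\bar\phi_\ell=3\chi^2\alpha^2\eps^2$.

\emph{Case 2: $k_*>K$.} Here $\kappa=K/(k_*\iota)$, and $\cD>1$, so $k_*\le2\cD$. Consider the potential $\phi_t:=\|H_\ell\beta_\ell\|_{V_{t,\ell}^{-1}}^2$. It is nonnegative and nonincreasing, and $\phi_1\le\bar\phi_\ell$. If round $t$ is stored in layer $\ell$, the Sherman--Morrison formula gives
\[
\phi_t-\phi_{t+1}=\frac{(x_t^\top V_{t,\ell}^{-1}H_\ell\beta_\ell)^2}{1+\|x_t\|_{V_{t,\ell}^{-1}}^2}.
\]
Let $X_t:=\phi_t-\phi_{t+1}$ if round $t$ is a probe of layer $\ell$, and $X_t:=0$ otherwise. Then $\sum_tX_t\le\bar\phi_\ell$, and $0\le X_t\le w_\ell^2\bar\phi_\ell$ by \eqref{eq:cs}.

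Let $m_t$ be the conditional mean of $X_t$ given the offline data, the rounds before $t$, and the randomness of the layers $\ell'>\ell$ in round $t$. This information determines whether $(t,\ell)$ is narrow, and it determines $\mathsf b_{t,\ell}$. On a narrow pair, an action attaining $\mathsf b_{t,\ell}$ is probed with probability at least $p_\ell/K$, and the denominator above is at most $2$. Hence $\mathsf b_{t,\ell}^2\le2Km_t/p_\ell$. Using $\eps^2T\ge16\cD$,
\[
\frac{2K\bar\phi_\ell}{p_\ell}=24\chi^2k_*\iota\le48\chi^2\cD\iota\le\tfrac32\chi^2\alpha^2\eps^2T .
\]
The bound in expectation now follows from $\E\sum_tm_t=\E\sum_tX_t\le\bar\phi_\ell$. For the other bound, note that $w_\ell^2\le1/(2\iota)$ and $\log(4^\ell/\delta)\le(1+\ell)\iota$. By Lemma~\ref{lem:conc}, with probability at least $1-4^{-\ell}\delta$,
\[
\sum_tm_t\le2\bar\phi_\ell\bigl(1+w_\ell^2\log(4^\ell/\delta)\bigr)\le3(1+\ell)\bar\phi_\ell .
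\]
On this event $\sum_t\mathsf b_{t,\ell}^2\le\frac92\chi^2\alpha_\ell^2\eps^2T$.
\end{proof}

\begin{lemma}[Number of wide rounds]
\label{lem:wide}
Layer $\ell$ has at most $\frac12\,4^{-\ell}T$ wide rounds.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_N$ be the features played in the wide rounds of layer $\ell$, in order, and let $A_i:=\sum_{i'\le i}v_{i'}v_{i'}^\top$. When $v_i$ is played, $V_{t,\ell}\succeq H_\ell+A_{i-1}$, so $\|v_i\|_{(H_\ell+A_{i-1})^{-1}}>w_\ell$. The matrix determinant lemma and $w_\ell\le1$ give
\[
\frac{Nw_\ell^2}2\le N\log(1+w_\ell^2)\le\log\frac{\det(H_\ell+A_N)}{\det H_\ell}
=\log\det\bigl(I+A_N^{1/2}(\Sigma_\ell+B_\ell)A_N^{1/2}\bigr).
\]
Because the split is balanced, the $j$-th largest eigenvalue of $\Sigma_\ell$ is at most $4^\ell\min\{\gamma/g_j,\kappa S^2\}$. That of $B_\ell$ is at most $4^\ell\kappa\min\{\rho^2/\mu_j,S^2\}$. Both are at most $4^\ell\gamma u_j$, with $u_j$ as in Lemma~\ref{lem:level}.

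Apply Lemma~\ref{lem:logdet} with $\tau=w_\ell^2/8=4^\ell\gamma\cdot2\cD/T$, and then Lemma~\ref{lem:level}. Since $\tr A_N\le N$, we obtain $Nw_\ell^2/2\le2\cD+Nw_\ell^2/4$. Thus $N\le8\cD/w_\ell^2\le\frac12\,4^{-\ell}T$.
\end{proof}

\begin{lemma}[Regret of one round]
\label{lem:round}
Every round satisfies
\[
\max_ax_{t,a}^\top\theta_*-x_t^\top\theta_*\le\min\{2,4c_{\ell_t+1}\}+2\sum_{\ell=0}^Lo_{t,\ell}.
\]
\end{lemma}

\begin{proof}
The left side is at most $2$, so it suffices to prove the bound with $4c_{\ell_t+1}$ in place of the minimum. If $\ell_t=L$, this follows from $4c_{L+1}>2$.

Otherwise let $f_\ell:=\max_{a\in\cA_{t,\ell}}x_{t,a}^\top\theta_*$, and take $\ell_t<\ell\le L$. The pair $(t,\ell)$ is narrow, so by Lemma~\ref{lem:decomp} all estimates on $\cA_{t,\ell}$ are accurate to within $c_\ell+o_{t,\ell}$. If an action attaining $f_\ell$ is eliminated, then the action with the largest estimate survives and its estimate is larger by more than $2c_\ell$. In every case, therefore,
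\[
f_\ell-f_{\ell-1}\le2(c_\ell+o_{t,\ell})-2c_\ell=2o_{t,\ell}.
\]
Also, every $a\in\cA_{t,\ell-1}$ has an estimate within $2c_\ell$ of the largest, so
\[
f_\ell-x_{t,a}^\top\theta_*\le4c_\ell+2o_{t,\ell}.
\]
Add the first inequality for $\ell=\ell_t+2,\dots,L$ to the second for $\ell=\ell_t+1$ and $a=a_t$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:robust}}
\label{app:main}

\begin{proof}
Theorem~\ref{thm:main} is the case $\chi=1$ of Theorem~\ref{thm:robust}. Since $\alpha\eps T=4\sqrt{2\gamma T\iota\cD}$, we must bound the regret by $C\chi\log^{3/2}(e\chi)\,\alpha\eps T$. If $\alpha\eps>1$, this follows from $R_T\le2T$. Otherwise, sum Lemma~\ref{lem:round} over $t$ and treat the resulting terms in turn. We will use
\begin{equation}
\label{eq:geo}
\sum_{\ell\ge0}\tfrac12\,4^{-\ell}\cdot4c_{\ell+1}=16\alpha\eps\sum_{\ell\ge0}2^{-\ell}\sqrt{\ell+2}\le64\alpha\eps .
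\end{equation}

\paragraph{Unstored and wide rounds.}
The terms $\min\{2,4c_{\ell_t+1}\}$ of the rounds with $\ell_t=-1$ add up to at most $4c_0T=16\alpha\eps T$. Those of the wide rounds add up to at most $64\alpha\eps T$, by Lemma~\ref{lem:wide} and \eqref{eq:geo}.

\paragraph{Probes.}
Probes occur only if $k_*>K$. In that case $\cD>1$, and so $\eps T\ge4\sqrt T$. Let $Y_t:=\min\{2,4c_{\ell_t+1}\}$ if round $t$ is a probe, and $Y_t:=0$ otherwise. By \eqref{eq:geo}, its conditional mean given the earlier rounds is at most $64\alpha\eps$. Thus $\E\sum_tY_t\le64\alpha\eps T$. By Lemma~\ref{lem:conc} and $\sum_tY_t\le2T$, with probability at least $1-\delta$,
\[
\sum_tY_t\le128\alpha\eps T+2\min\{T,\log(1/\delta)\}\le128\alpha\eps T+2\sqrt{T\iota}\le129\alpha\eps T .
\]

\paragraph{Excess noise.}
By Lemma~\ref{lem:noise} and Markov's inequality, $\sum_{t,\ell}(\mathsf n_{t,\ell}-2\alpha_\ell w_\ell)_+$ is at most $4\eps T$, both in expectation and with probability at least $1-\delta$.

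\paragraph{Excess bias.}
For $x\ge0$ and $y>0$ we have $(x-y)_+\le\min\{x,x^2/(4y)\}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:bias},
\[
\sum_t(\mathsf b_{t,\ell}-\alpha_\ell w_\ell)_+
\le\min\Biggl\{\Bigl(T\sum_t\mathsf b_{t,\ell}^2\Bigr)^{1/2},\ \frac{\sum_t\mathsf b_{t,\ell}^2}{4\alpha_\ell w_\ell}\Biggr\}
\le3\chi\alpha_\ell\eps T\min\{1,2^{-\ell}\chi\}.
\]
The last step holds for all $\ell$ at once with probability at least $1-4\delta/3$. It also holds in expectation, by Jensen's inequality. Splitting the sum over layers at $\ell=\log_2\chi$ gives
\[
\sum_{\ell\ge0}\sqrt{1+\ell}\,\min\{1,2^{-\ell}\chi\}\le C\log^{3/2}(e\chi).
\]

Adding these contributions proves the bound in expectation. The three exceptional events have total probability at most $4\delta$, which proves the high-probability bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
The first bound follows from \eqref{eq:trivial}. For the second, $\Mb^{-1}\preceq\calign\Goff^{-1}$ implies $1/\mu_j\le\calign/g_j$ for all $j$. Hence $u_{j,k}(K,\iota)\le(1+\rho^2\calign/\iota)/g_j$. Since $\log(1+ax)\le a\log(1+x)$ for $a\ge1$ and $x\ge0$, we get $\iota\,\cD(K,\iota)\le(\iota+\rho^2\calign)\,\Phi(T)$.
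\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:path}]
Let $\omega_t$ be eight times the pooled radius of the action that Ellipsoidal-MINUCB selects in round $t$, computed at its stopping layer. This number is known before the action is played. In the proof of their Theorem~1, \citet{han2026} show that $\sum_t\omega_t\le\cP_T$. They also show that, with probability at least $1-T^{-2}$, the regret of every round $t$ is at most $\omega_t$.

Let $\delta:=T^{-3}/4$, so that $U_\delta\le C\sqrt{T\cD_*\log(KT)}$. Follow Ellipsoidal-MINUCB in round $t$ as long as $\sum_{s\le t}\omega_s\le U_\delta$. At the first round in which this fails, start Tempered-SupLin afresh with horizon $T$, using the Bernoulli rewards of Remark~\ref{rem:model}.

For a fixed $s$, consider a fresh run on the contexts of rounds $s,\dots,T$, padded with zero vectors. Let $q_s$ be the conditional probability, given the offline data, that its regret exceeds $U_\delta$. Theorem~\ref{thm:main} gives $\E q_s\le T^{-3}$. The second phase therefore has regret above $U_\delta$ with probability
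\[
\E\sum_s\mathbf 1\{\text{the switch occurs at }s\}\,q_s\le\sum_s\E q_s\le T^{-2}.
\]
Exclude both exceptional events. If there is no switch, then $R_T\le\sum_t\omega_t\le\min\{U_\delta,\cP_T\}$. If there is a switch, then $R_T\le2U_\delta$ and $U_\delta<\cP_T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We first build a family of hard instances from a list of blocks of coordinates. We then choose the blocks according to the spectra. In the construction, a block hides signed coordinates at several amplitudes, and the contexts test these amplitudes one at a time, from largest to smallest.

\begin{lemma}[Hidden coordinates at several scales]
\label{lem:hard}
Let $e_1,\dots,e_d$ be an orthonormal basis, let $h\ge1$ be an integer, and let $\Delta>0$. Consider disjoint nonempty blocks $I\subset[d-1]$. Suppose each block is divided into $h$ cells of a common size $n_I$ with $(2n_I)^h\le K$, and has a radius $\varrho_I>0$. Assume that $h\sum_I\varrho_I^2\le S^2/16$ and that one of the following holds:
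\begin{enumerate}
\item[(C)] $\varrho_I^2\,e_j^\top\Goff e_j\le1/16$ for all $I$ and all $j\in I$;
\item[(B)] $\Mb e_j=\mu_je_j$ for all $j$, and $h\sum_I\varrho_I^2\,\mu_{\max I}\le\rho^2/16$.
\end{enumerate}
Let $m_I$ be the number of integers $s\ge0$ with $4^s\Delta\le\varrho_I$, and let $N:=\sum_I|I|\,m_I$. Then
\[
\Reg\ge\frac{\sqrt h\,\Delta}{24}\min\Bigl\{T,\frac N{4\Delta^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
We may assume $N>0$, and then $\Delta\le1/4$.

\paragraph{Parameters.}
For a cell $Q$, let $F_Q:=\{\pm e_j:j\in Q\}$. For each block $I$, each cell $Q\subset I$ and each $0\le s<m_I$, draw $f_{Q,s}$ uniformly from $F_Q$, independently. Put
\[
v:=\sum_I\sum_{Q\subset I}\sum_{s<m_I}4^s\Delta\,f_{Q,s},
\qquad
\theta_*:=\tfrac S2e_d+v .
\]
Let $\theta^\dagger:=\theta_*$ in case (C) and $\theta^\dagger:=\frac S2e_d$ in case (B). The terms of $v$ that belong to one cell of $I$ have norms adding up to at most $\frac43\varrho_I$. Hence $v$, and any partial sum of its terms, has norm at most $S/3$. In case (B) we likewise have $\|v\|_{\Mb}\le\rho/3$. So the norm bounds and the certificate hold for every outcome.

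\paragraph{Contexts.}
A \emph{stage} is a pair $(I,s)$ with $0\le s<m_I$. It lasts $\lfloor|I|/(2\Delta^2)\rfloor\ge|I|/(4\Delta^2)$ rounds. The stages are run block by block, and within a block in decreasing order of $s$. The schedule is cut off at round $T$, or padded with zero contexts if it ends earlier. At least $\min\{T,N/(4\Delta^2)\}$ rounds belong to stages.

An action in stage $(I,s)$ is a choice of $a_Q\in F_Q$ for each cell $Q\subset I$. There are $(2n_I)^h\le K$ such choices, and we repeat one of them to reach exactly $K$. The feature vector of the action is
\[
x:=y-\frac2S\ip y{v_{I,>s}}\,e_d,
\qquad\text{where}\quad
y:=\frac{4^{-s}}{2\sqrt h}\sum_{Q\subset I}a_Q,
\quad
v_{I,>s}:=\sum_{Q\subset I}\ \sum_{s<s'<m_I}4^{s'}\Delta f_{Q,s'} .
\]
We have $\|x\|_2\le\frac12+\frac13<1$. The contexts are functions of the $f_{Q,s}$ alone, so each outcome is an admissible oblivious instance.

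The coordinate along $e_d$ cancels the scales above $s$, and we obtain
\[
x^\top\theta_*=\frac\Delta{2\sqrt h}\sum_{Q\subset I}\Bigl(\ip{a_Q}{f_{Q,s}}+\sum_{s'<s}4^{s'-s}\ip{a_Q}{f_{Q,s'}}\Bigr).
\]
The bracket is at least $2/3$ if $a_Q=f_{Q,s}$, and at most $1/3$ otherwise. The regret of the action is therefore at least
\begin{equation}
\label{eq:gap}
\frac\Delta{6\sqrt h}\,\#\{Q\subset I:a_Q\ne f_{Q,s}\}.
\end{equation}

\paragraph{Information.}
Fix a policy, a round $t$ of stage $(I,s)$, and a cell $Q\subset I$. Condition on all hidden vectors other than $f_{Q,s}$. The contexts of rounds $1,\dots,t$ do not depend on $f_{Q,s}$. Let $\Prb_f$ be the law of the offline data and of the interaction up to the choice of $a_t$ when $f_{Q,s}=f$. Let $\Prb_0$ be the same law with $f_{Q,s}$ replaced by the zero vector. By the chain rule,
\[
\mathrm{KL}(\Prb_0,\Prb_f)=\frac{16^s\Delta^2}2\Bigl(\mathbf 1\{\text{case (C)}\}\,f^\top(\Goff-I)f+\E_0\sum_{t'<t}\ip{x_{t'}}f^2\Bigr).
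\]
The offline part is at most $1/32$, because $4^s\Delta\le\varrho_I$. Rounds of other blocks contribute nothing. For a round $t'$ of stage $(I,s')$, the average of $\ip{x_{t'}}f^2$ over $f\in F_Q$ equals $16^{-s'}/(4hn_I)=16^{-s'}/(4|I|)$. Only stages with $s'\ge s$ have begun, so
\[
\frac1{|F_Q|}\sum_{f\in F_Q}\mathrm{KL}(\Prb_0,\Prb_f)
\le\frac1{32}+\frac{16^s\Delta^2}2\sum_{s'\ge s}\frac{|I|}{2\Delta^2}\cdot\frac{16^{-s'}}{4|I|}
\le\frac1{32}+\frac1{15}<\frac18 .
\]
By the inequalities of Pinsker and Jensen, the choice $a_Q$ made in round $t$ satisfies
\[
\frac1{|F_Q|}\sum_{f\in F_Q}\Prb_f(a_Q=f)\le\frac1{|F_Q|}+\frac14\le\frac34 .
\]
By \eqref{eq:gap}, each round of each stage has expected regret at least $\sqrt h\,\Delta/24$ under the random instance. The worst instance is at least as hard as the average one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove both parts together. For (i), let $h=1$ and $K'=K$, and let $k$ attain the maximum that defines $\cD_*$. For (ii), let $K'=2$. In both cases $(K')^h\le K$. Put
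\[
\kappa':=\min\{1,K'/k\},
\qquad
F_0:=\sum_{j=h}^k\log\Bigl(1+\frac Tk\,u_{j,k}(K',1)\Bigr)>0 .
\]
We must show that $\Reg\ge\sqrt{hTF_0}/768$.

\paragraph{Step 1: choosing one spectrum.}
We have $u_{j,k}(K',1)\le q_j^{\mathrm C}+q_j^{\mathrm B}$, where
\[
q_j^{\mathrm C}:=\min\{1/g_j,\ \kappa'S^2\},
\qquad
q_j^{\mathrm B}:=\kappa'\min\{\rho^2/\mu_j,\ S^2\}.
\]
By subadditivity of $\log(1+x)$, one of these two nonincreasing sequences, call it $(q_j)$, satisfies
\[
F:=\sum_{j=h}^k\log(1+Tq_j/k)\ge F_0/2 .
\]
Let $(e_j)$ be an ordered eigenbasis of $\Goff$ if $q=q^{\mathrm C}$, and of $\Mb$ otherwise. Set $\tau:=F/(2T)$. By \eqref{eq:scalar}, $\sum_{j=h}^k\log_+(q_j/\tau)\ge F/2$.

Define $\varphi(i):=\log_+(q_{ih}/\tau)$ for $1\le i\le\lfloor k/h\rfloor$. This function is nonincreasing, and grouping the indices $j$ by $\lfloor j/h\rfloor$ gives $h\sum_i\varphi(i)\ge F/2$. Let $i_1\ge1$ be the number of indices with $\varphi(i)>0$. Let $b$ be the largest power of two that is at most $\min\{i_1,\lfloor(d-1)/h\rfloor\}$. Since $i_1\le\lfloor(d-1)/h\rfloor+1$, we have $i_1\le2b$. Therefore
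\begin{equation}
\label{eq:mass}
h\sum_{i\le b}\varphi(i)\ge F/4,
\qquad
hb\le\min\{k,d-1\}.
\end{equation}

\paragraph{Step 2: choosing the blocks.}
Let $n$ be the largest power of two that is at most $\min\{b,K'/2\}$. We claim that
\begin{equation}
\label{eq:budget}
\kappa'hb/n\le4 .
\end{equation}
If $n>K'/4$, this follows from $\kappa'\le K'/k$ and $hb\le k$. Otherwise $n=b$ and $K'\ge4$. We are then in part (i), so $h=1$ and the left side equals $\kappa'\le1$.

Partition $[n]$ into the intervals $\{1\},\{2\},\{3,4\},\dots,\{n/2+1,\dots,n\}$, which for $n=1$ means $\{1\}$ alone. Partition the rest of $[b]$ into consecutive intervals of length $n$. Each resulting interval $E$ has $|E|\le n$, and $\max E\le2i-1$ for all $i\in E$. Hence
\begin{equation}
\label{eq:intervals}
\begin{gathered}
\sum_E|E|\,\varphi(\max E)\ge\sum_{i:\,2i-1\le b}\varphi(2i-1)\ge\frac12\sum_{i\le b}\varphi(i),\\
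\sum_E|E|\log\frac n{|E|}=(n-1)\log4\le b\log4 .
\end{gathered}
\end{equation}
To each $E$ attach the block $I:=\{(i-1)h+m:i\in E,\ m\in[h]\}$, with one cell for each $m$, and the radius
\[
\varrho_I^2:=\frac{|E|}{64n}\,q_{h\max E}.
\]
Then $\max I=h\max E\le d-1$, $n_I=|E|$, and $(2n_I)^h\le(K')^h\le K$.

From $q_j\le\kappa'S^2$ and \eqref{eq:budget} we get $h\sum_I\varrho_I^2\le S^2/16$. If $q=q^{\mathrm C}$, then $\varrho_I^2g_j\le1/64$ for all $j\in I$, so (C) holds. Otherwise $h\sum_I\varrho_I^2\mu_{\max I}\le\kappa'hb\rho^2/(64n)\le\rho^2/16$, so (B) holds.

\paragraph{Step 3: counting the stages.}
Apply Lemma~\ref{lem:hard} with $\Delta^2:=\tau/256$. Since $\varphi(\max E)>0$ for every $E$,
\[
m_I\log16\ge\log\frac{\varrho_I^2}{\Delta^2}=\varphi(\max E)+\log4-\log\frac n{|E|}.
\]
Multiply by $|I|=h|E|$ and sum over the blocks. By \eqref{eq:intervals} and \eqref{eq:mass}, $N\log16\ge F/8$. Thus $N/(4\Delta^2)=128\,TN/F\ge T$, and
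\[
\Reg\ge\frac{\sqrt h\,\Delta T}{24}=\frac1{384}\sqrt{\frac{hTF}2}\ge\frac{\sqrt{hTF_0}}{768}. \qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}
\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:euclid}]
Take $\iota=1$. Then $1/g_j\le\rho^2/d\le\kappa_k\rho^2$, so $\kappa_k\rho^2\le u_{j,k}\le2\kappa_k\rho^2$. With $m:=\rho^2T$, it follows that $\cD_*\asymp\max_kf(k)$, where
\[
f(k):=k\log\Bigl(1+\frac{m\kappa_k}k\Bigr)\le\min\Bigl\{m,\ k\log\Bigl(1+\frac{mK}{k^2}\Bigr)\Bigr\}.
\]
If $m\le K$, then $f\le m$ and $f(K)\ge m\log2$.

If $K\le m\le d^2/K$, then $f\le\sqrt{mK}$, because $\log(1+x^2)\le x$ for $x\ge0$. The integer $k=\lfloor\sqrt{mK}\rfloor$ lies in $[K,d]$ and has $f(k)\ge k\log2$.

If $m\ge d^2/K$, then $f(d)=d\log(1+mK/d^2)\ge d\log2$. For every $k$, we have $f(k)\le f(d)+2k\log(d/k)\le f(d)+d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classical}]
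Without offline data we may take $\theta^\dagger=\theta_*$, $\rho=0$ and $\gamma=1$. Then $g_j=1$ and $u_{j,k}=\kappa_k$. Apply Theorem~\ref{thm:main} with $\delta=1$, so that $\iota\asymp\min\{\log K,d\}$. The first upper bound follows from \eqref{eq:trivial}. The second follows from
\[
\iota\,\cD(K,\iota)\le\iota\max_kk\log\Bigl(1+\frac{KT}{\iota k^2}\Bigr)\le\sqrt{\iota KT}.
\]
For the lower bound, apply Theorem~\ref{thm:lower}(ii) with $k=d$ and $h=\min\{\lfloor\log_2K\rfloor,\lfloor d/2\rfloor\}$. When $T\ge d^3$, the sum in that theorem is at least $\frac d2\log(1+2T/d^2)\ge\frac d6\log T$.
\end{proof}

\end{document}
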